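\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal Dividends with Capital Injections: A Short Proof]
{A Short Proof for the Optimal Dividend Problem\\
with Capital Injections over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferrari and Schuhmann solved the finite-horizon dividend problem for a Brownian
surplus with compulsory capital injections at zero, assuming that an associated
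stopping problem with absorption is solved by a continuous, strictly positive
boundary. They showed that reflection at this boundary is optimal and that the
value is a spatial integral of the stopping value. When the boundary has a finite
limit at the horizon, they also found the constant of integration. We give a short
proof of this theorem under the same hypotheses. We cut a dividend policy into
infinitesimal payments and follow each payment until it has to be injected back.
This expresses the loss of any policy with integrable total dividends as a sum of
two nonnegative terms, both of which vanish for the reflecting policy. The proof
uses no stochastic calculus, no partial differential equation, and no regularity
theory for the value functions.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 93E20, 60G40, 60J65, 91G05

\section{Introduction}

In the dividend problem of de Finetti \cite{dF}, a firm pays out its surplus until
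it is ruined. Dickson and Waters \cite{DW} considered shareholders who must
instead cover every deficit. Over an infinite horizon, such models typically lead
to a constant dividend barrier; see Kulenko and Schmidli \cite{KuS} and L{\o}kka
and Zervos \cite{LZ}. Over a finite horizon the barrier moves with time. De Angelis
and Ekstr\"om \cite{DE} treated the case without injections, and Ferrari and
Schuhmann \cite{FS} the case with compulsory injections. Recently Xu, Xu and Zhang
\cite{XXZ} let the firm choose its injections as well. For a concave terminal
payoff, and under a regularity condition, they solve that problem by integrating
the value of a Dynkin game and verifying a reflected policy.

This paper concerns the main result of \cite{FS}, Theorem 3.2 there. It relates the
value $V$ of the dividend problem to the value $u$ of a stopping problem for an
absorbed Brownian motion. If the stopping problem is solved by a continuous
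boundary $b>0$, then $V_x=u$ and it is optimal to reflect the surplus at $b$. If
$b$ also has a finite limit at the horizon, then $V(t,b(t))$ is explicit.

The proof in \cite{FS} develops the method of El Karoui and Karatzas
\cite{EK89,EK91}. A second representation of $u$ is obtained from a dual
predictable projection. Both representations are integrated in space, one of them
through a case analysis of doubly reflected paths, and the two integrals are
identified by means of a parabolic boundary value problem. Optimality then follows
from $C^{1,2}$ regularity, a Doob--Meyer decomposition, Girsanov's theorem, and an
approximation by absolutely continuous controls.

Our proof has two steps. First, we obtain the second representation of $u$ by
forbidding stopping before time $s$ and differentiating the resulting value in
$s$. A single inequality, \eqref{eq:key} below, does this. Second, we stop an
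\emph{arbitrary} dividend policy once it has paid the amount $a$, and differentiate
the surplus and the injections in $a$. The last unit paid is missing from the
surplus until the surplus next reaches zero, when it must be injected back. Its
effect is thus described by an absorbed Brownian motion, to which the first step
applies. Integration in $a$ gives the identity \eqref{eq:identity}. The upper bound
on $V$, the optimality of reflection, and the relation $V_x=u$ all come from this
one calculation.

Several ingredients have earlier sources. The representation in Proposition
\ref{prop:rep}, the function $N$ in \eqref{eq:N}, and the limit $x\to\infty$ that
yields $V(t,b(t))$ are taken from \cite{FS}, which follows \cite{EK89,EK91}. The
rewards of delayed stopping rules are also the starting point in those papers, and
related bounds for Snell envelopes are due to Jacka \cite{Ja}. Viewing a singular
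control as a family of stopping or switching decisions is classical; see Karatzas
and Shreve \cite{KaS}, Baldursson and Karatzas \cite{BK}, and Guo and Tomecek
\cite{GT}. Derivatives of the reflection map were studied by Mandelbaum and Massey
\cite{MM} and Mandelbaum and Ramanan \cite{MR}, and Noba \cite{No} differentiates
the payoff of double barrier strategies. Our contribution is the direct proof of
the representation and its use in \eqref{eq:identity}. Apart from textbook facts,
we quote only the solvability of the two-sided Skorokhod problem, which is needed
to define the reflecting policy.

Section \ref{sec:problem} describes the model, Section \ref{sec:main} states the
theorem, and Section \ref{sec:proof} proves it.

\section{Problem Formulation}\label{sec:problem}

Let $W$ be a standard Brownian motion with respect to a filtration
$(\F_s)_{s\ge0}$ satisfying the usual conditions. Fix $T>0$, $\mu\in\R$ and
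$\sigma>0$, and put $B_s:=\mu s+\sigma W_s$ and $\R_+:=[0,\infty)$.

Let $(t,x)\in[0,T]\times\R_+$ be the initial time and surplus. A dividend policy is
a finite, adapted, nondecreasing, left-continuous process $(D_s)_{0\le s\le T-t}$
with $D_0=0$. The injections and the surplus that it generates are
\begin{equation}\label{eq:state}
I^D_s:=\sup_{0\le r\le s}(D_r-x-B_r)^+,\qquad X^D_s:=x+B_s-D_s+I^D_s\ge0 .
\end{equation}
We write $I^0$ and $X^0$ when $D\equiv0$. The policy is \emph{admissible} if no
lump sum exceeds the current surplus, that is, if almost surely
\begin{equation}\label{eq:adm}
D_{s+}-D_s\le X^D_s\qquad\text{for all }s<T-t .
\end{equation}
Its payoff and the value of the problem are
\begin{gather*}
\J(D;t,x):=\E\bigg[\int_0^{T-t}f(t+s)\,dD_s-\int_0^{T-t}m(t+s)\,dI^D_s
+g(X^D_{T-t})\bigg],\\
V(t,x):=\sup_{D\text{ admissible}}\J(D;t,x).
\end{gather*}
Since policies are left-continuous, the Stieltjes integrals run over $[0,T-t)$. Our
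$g$ is the function $g(T,\cdot)$ of \cite{FS}. Lemma \ref{lem:bound} shows that,
under the hypotheses of the theorem, $\J$ is well defined in $[-\infty,\infty)$.

\begin{assumption}\label{ass:data}
The functions $f,m:[0,T]\to\R_+$ and $g:\R_+\to\R_+$ are continuously
differentiable, with $m>f$ on $[0,T]$ and $g'\ge f(T)$ on $(0,\infty)$.
\end{assumption}

In particular, $g$ need not be concave, $m$ need not be monotone, and no growth
condition is imposed on $g$.

\section{The Main Result}\label{sec:main}

For $x\ge0$, let $S=S(x):=\inf\{s\ge0:x+B_s=0\}$. The absorbed process is
$A_s:=x+B_s$ for $s<S$, and $A_s:=-1$ for $s\ge S$. Define
\begin{equation}\label{eq:u}
u(t,x):=\sup_{\tau}\E\Big[f(t+\tau)\one_{\{\tau<(T-t)\wedge S\}}
+m(t+S)\one_{\{\tau\ge S\}}+g'(A_{T-t})\one_{\{\tau=T-t<S\}}\Big],
\end{equation}
where $\tau$ ranges over the stopping times with values in $[0,T-t]$. The choice
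$\tau=0$ shows that $u(t,x)\ge f(t)$. The structural hypothesis of \cite{FS} is the
following.

\begin{assumption}\label{ass:b}
There is a continuous function $b:[0,T)\to(0,\infty)$ such that, for $t<T$ and
$x>0$, one has $u(t,x)=f(t)$ if and only if $x\ge b(t)$. Moreover, the supremum in
\eqref{eq:u} is attained at
\[
\tau^\star(t,x):=\inf\{s\in[0,T-t):A_s\ge b(t+s)\}\wedge(T-t).
\]
\end{assumption}

The reflecting policy is defined by $D^\star_0=I^\star_0=0$ and, for $0<s<T-t$,
\begin{equation}\label{eq:Dstar}
D^\star_s=\sup_{0\le r\le s}\big(x+B_r+I^\star_r-b(t+r)\big)^+,\qquad
I^\star_s=\sup_{0\le r\le s}\big(D^\star_r-x-B_r\big)^+ .
\end{equation}
This is the Skorokhod problem for $x+B$ in the interval $[0,b(t+\cdot)]$. That
problem has a unique solution as long as the width of the interval is bounded away
from zero \cite[Corollary 2.4 and Theorem 2.6]{BKR}, hence on every compact subset
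of $[0,T-t)$. The solution is built by reflecting alternately at the two ends. It is
adapted, $I^\star$ is continuous, and $D^\star$ is continuous except for an initial
jump of size $(x-b(t))^+$. We extend both processes to $s=T-t$ by their left limits.
Since $b$ may tend to zero at $T$, the finiteness of these limits is not automatic,
and we include it in the proof.

\begin{theorem}[Ferrari and Schuhmann {\cite[Theorem 3.2]{FS}}]\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:b}, for every
$(t,x)\in[0,T]\times\R_+$ the policy $D^\star$ is admissible and optimal, and
\begin{equation}\label{eq:V}
V(t,x)=V(t,b(t))-\int_x^{b(t)}u(t,y)\,dy .
\end{equation}
If in addition $b(T):=\lim_{t\uparrow T}b(t)$ exists and is finite, then
\begin{equation}\label{eq:Vb}
\begin{split}
V(t,b(t))={}&\int_0^{T-t}f'(t+s)\big(b(t+s)-\mu s\big)\,ds+g(b(T))\\
&+f(T)\mu(T-t)+f(t)b(t)-f(T)b(T).
\end{split}
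\end{equation}
\end{theorem}

For $t=T$ we have $V(T,\cdot)=g$ and $u(T,\cdot)=g'$ on $(0,\infty)$. The assertions
are then immediate, whichever value in $\R_+$ is assigned to $b(T)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Both assumptions are in force from now on. Starting at $t<T$ amounts to starting at
$0$ with horizon $T-t$ and data $f(t+\cdot)$, $m(t+\cdot)$, $b(t+\cdot)$, and these
satisfy the same assumptions. It therefore suffices to prove each statement for
initial time $0$. We write
\[
c:=-f',\qquad M:=\max_{0\le s\le T}|B_s|,\qquad \J(D):=\J(D;0,x).
\]
Note that $u$ is Borel measurable, being the expected reward of a hitting rule.

\subsection{A Representation of the Stopping Value}

We begin with what Assumption \ref{ass:b} implies about the data.

\begin{lemma}\label{lem:data}
\begin{enumerate}
\item[(i)] The function $f$ is nonincreasing, so that $c\ge0$.
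\item[(ii)] The function $g$ grows at most linearly, and $u$ is finite.
\item[(iii)] If $b(T)$ exists and is finite, then $g'=f(T)$ on $(b(T),\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t<t'\le T$ and $x\ge b(t)$. The choice $\tau=t'-t$ in \eqref{eq:u} gives
$f(t)\ge f(t')\,\Prob(S(x)>t'-t)$. Let $x\to\infty$.

(ii) Put $\beta:=b(0)$. For $x\ge\beta$, the choice $\tau=T$ gives
$f(0)\ge\E[g'(x+B_T)\one_{\{M<\beta\}}]$. Integrating over $x\in[\beta,\beta+y]$ and
using that $g$ is nondecreasing, we get
\[
f(0)\,y\ge\big(g(y)-g(2\beta)\big)\,\Prob(M<\beta).
\]
As $\Prob(M<\beta)>0$, the growth is at most linear. Hence $\int_n^{n+1}g'=O(n)$, so
$g'$ is integrable against every Gaussian density, and $u$ is finite.

(iii) Let $x>b(T)$. For $t$ close to $T$ we have
$f(t)=u(t,x)\ge\E[g'(x+B_{T-t})\one_{\{S>T-t\}}]$. Fatou's lemma gives
$f(T)\ge g'(x)$, and the reverse inequality is assumed.
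\end{proof}

\begin{proposition}\label{prop:rep}
For $t<T$ and $x\ge0$,
\[
u(t,x)=\E\bigg[\int_0^{T-t}c(t+s)\one_{\{A_s>b(t+s)\}}\,ds
+m(t+S)\one_{\{S\le T-t\}}+g'(A_{T-t})\one_{\{S>T-t\}}\bigg].
\]
\end{proposition}

\begin{proof}
Take $t=0$, and let $H_\tau$ denote the reward inside the expectation in
\eqref{eq:u}. Then $H_s\ge f(s\wedge S)\ge f(s)$ for all $s\le T$. For $s<T$ put
\[
\rho_s:=\inf\{r\in[s,T):A_r\ge b(r)\}\wedge T,\qquad
\psi(s):=\E\bigg[H_{\rho_s}+\int_0^sc(r)\one_{\{A_r>b(r)\}}\,dr\bigg].
\]
We have $\psi(0)=u(0,x)$, and we shall show that $\psi$ is constant.

The rule $\rho_s$ is optimal for the motion restarted at time $s$. It is also one of
the available rules for the motion restarted at any stopping time $\theta\le s$. The
strong Markov property therefore gives
\begin{align}
\E[H_{\rho_s}\,|\,\F_s]&\ge\E[H_r\,|\,\F_s]&&\text{for }r\in[s,T],\label{eq:lower}\\
\E[H_{\rho_s}\,|\,\F_\theta]&\le u(\theta,A_\theta)&&\text{on }\{\theta<S\}.
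\label{eq:upper}
\end{align}
(In \eqref{eq:lower}, both sides equal $m(S)$ on $\{S\le s\}$.)

Fix $s<s'<T$, and let $\Gamma$ be the event that $A_r=b(r)$ for some $r\in[s,s']$. We
claim that
\begin{equation}\label{eq:key}
|\psi(s)-\psi(s')|\le\big(f(s)-f(s')\big)\,\Prob(\Gamma).
\end{equation}
Indeed, $\psi(s)-\psi(s')=\E[Y-Y']$, where
\[
Y:=H_{\rho_s}-H_{\rho_{s'}},\qquad Y':=\int_s^{s'}c(r)\one_{\{A_r>b(r)\}}\,dr .
\]
Off $\Gamma$, the path $A$ stays on one side of $b$ throughout $[s,s']$. If it is
below, then $\rho_s=\rho_{s'}$ and $Y=Y'=0$. If it is above, then $\rho_s=s$,
$\rho_{s'}=s'$ and $Y=Y'=f(s)-f(s')$.

On $\Gamma$, let $\theta$ be the first time in $[s,s']$ at which $A$ meets $b$, and set
$\theta:=s'$ off $\Gamma$. Then $\Gamma\in\F_\theta\subset\F_{s'}$. On $\Gamma$ we have
$s\le\rho_s\le\theta<S$, so that $f(\theta)\le H_{\rho_s}\le f(s)$. Moreover,
\eqref{eq:lower} and \eqref{eq:upper}, applied at time $s'$, give
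\[
f(s')\,\Prob(\Gamma)\le\E[H_{\rho_{s'}}\one_\Gamma]
\le\E[u(\theta,b(\theta))\one_\Gamma]=\E[f(\theta)\one_\Gamma].
\]
Thus $\E[Y\one_\Gamma]$ lies between $0$ and $(f(s)-f(s'))\Prob(\Gamma)$. So does
$\E[Y'\one_\Gamma]$, and \eqref{eq:key} follows.

By \eqref{eq:key}, $\psi$ is Lipschitz. For $s>0$ we have
$\Prob(\Gamma)\to\Prob(A_s=b(s))=0$ as $s'\downarrow s$, so the right derivative of
$\psi$ vanishes on $(0,T)$. Hence $\psi\equiv u(0,x)$. Finally,
\[
0\le\E[H_{\rho_s}-H_T]\le f(s)-f(T).
\]
The first inequality is \eqref{eq:lower}. The second holds because $H_T\ge f(T)$,
while $H_{\rho_s}=f(\rho_s)\le f(s)$ unless $\rho_s=T$. Letting $s\uparrow T$ in
$\psi(s)=u(0,x)$ proves the proposition.
\end{proof}

\subsection{Integrating along a Dividend Policy}

Fix $x\ge0$. From \eqref{eq:state} we get
\begin{equation}\label{eq:apriori}
I^0_T\le M,\qquad I^D_s\le I^0_s+D_s,\qquad 0\le X^D_s\le X^0_s\le x+2M .
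\end{equation}
By Lemma \ref{lem:data}(ii), each term of the payoff is therefore integrable when
$\E D_T<\infty$. The other policies can be discarded, as we now check.

\begin{lemma}\label{lem:bound}
Let $\kappa:=\min(m-f)>0$. There is a constant $C=C(x)$ such that
$\J(D)\le C-\kappa\,\E D_T$ for every admissible $D$.
\end{lemma}

\begin{proof}
We have $D-I^D=x+B-X^D\le x+M$. Since $c\ge0$, integration by parts gives
\[
\int_0^Tf\,d(D-I^D)=f(T)(D_T-I^D_T)+\int_0^Tc(s)(D_s-I^D_s)\,ds\le f(0)(x+M).
\]
Also $\int_0^T(m-f)\,dI^D\ge\kappa I^D_T\ge\kappa(D_T-x-M)$. Hence the random payoff is
at most $(f(0)+\kappa)(x+M)+g(x+2M)-\kappa D_T$.
\end{proof}

Let $D$ be admissible, and label its units of dividend by $a\in[0,D_T)$. Define
\[
\tau_a:=\inf\{s:D_s>a\},\qquad Z^a_s:=x+B_s-a+I^D_{\tau_a},\qquad
z_a:=Z^a_{\tau_a},\qquad S_a:=\inf\{s\ge\tau_a:Z^a_s=0\}.
\]
Unit $a$ is paid at time $\tau_a$ out of a surplus $z_a$. If nothing more were paid,
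the surplus would follow $Z^a$ until it reached zero at time $S_a$. With
$\inf\emptyset=\infty$, each $\tau_a$ is a stopping time, because
$\{\tau_a<s\}=\{a<D_s\}$. Since $a\le D_{\tau_a+}$, condition \eqref{eq:adm} gives
$z_a\ge0$. Given $\F_{\tau_a}$, the process $Z^a_{\tau_a+\cdot}$ has the law of $B$
started at $z_a$.

\begin{lemma}\label{lem:units}
Fix $s\in(0,T]$. Let $\phi$ be either $g$ or a function $y\mapsto(y-\beta)^+$, and let
$\phi'$ be its left derivative. Then, almost surely,
\begin{equation}\label{eq:units}
I^D_s-I^0_s=\int_0^{D_T}\one_{\{S_a<s\}}\,da,\qquad
\phi(X^0_s)-\phi(X^D_s)=\int_0^{D_T}\phi'(Z^a_s)\one_{\{\tau_a<s<S_a\}}\,da .
\end{equation}
\end{lemma}

\begin{proof}
For $a\in[0,D_s]$ put $i(a):=I_s^{D\wedge a}$ and
$y(a):=X_s^{D\wedge a}=x+B_s-a+i(a)$. These Lipschitz functions run from
$(I^0_s,X^0_s)$ at $a=0$ to $(I^D_s,X^D_s)$ at $a=D_s$. We compute their right
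derivatives.

Let $a<D_s$. Then $D_r\le a$ for $r\le\tau_a$, and $D_r>a$ for $r>\tau_a$. Splitting
the supremum in \eqref{eq:state} at $\tau_a$, we find for $0\le\varepsilon\le D_s-a$
that
\[
i(a+\varepsilon)=I^D_{\tau_a}+\sup_{\tau_a<r\le s}
\big((D_r-a)\wedge\varepsilon-Z^a_r\big)^+ .
\]
Let $\ell_a:=\min_{\tau_a\le r\le s}Z^a_r$.
\begin{itemize}
\item If $\ell_a>0$, then $s<S_a$. For all small $\varepsilon\ge0$ we have
$i(a+\varepsilon)=I^D_{\tau_a}$, and hence $y(a+\varepsilon)=Z^a_s-\varepsilon$.
\item If $\ell_a<0$, then $S_a<s$. Since $z_a\ge0$, the minimum is attained at some
$r>\tau_a$, where $D_r>a$. For $0\le\varepsilon\le D_r-a$ we have
$i(a+\varepsilon)=I^D_{\tau_a}+\varepsilon-\ell_a$, and hence $y(a+\varepsilon)=y(a)$.
\end{itemize}
The minimum of $B$ over an interval of positive length has no atoms. So, for each $a$,
the event $\{\tau_a<s,\ \ell_a=0\}$ is null by the strong Markov property. By Fubini's
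theorem, almost surely one of the two cases occurs for almost every $a<D_s$. At such
$a$, the right derivatives of $i$ and of $\phi\circ y$ are $\one_{\{S_a<s\}}$ and
$-\phi'(Z^a_s)\one_{\{s<S_a\}}$. Integrate them over $[0,D_s]$. The labels $a\ge D_s$
contribute nothing to \eqref{eq:units}, because they have $\tau_a\ge s$.
\end{proof}

We can now compare any policy with the policy that pays nothing. Put
\begin{equation}\label{eq:N}
\begin{gathered}
\Phi_x(D):=\int_0^Tc(s)\big(X^D_s-b(s)\big)^+ds-\int_0^Tm(s)\,dI^D_s+g(X^D_T),\\
N(x):=\E\,\Phi_x(0).
\end{gathered}
\end{equation}
By \eqref{eq:apriori}, $N(x)$ is finite.

\begin{proposition}\label{prop:identity}
If $D$ is admissible and $\E D_T<\infty$, then
\begin{equation}\label{eq:identity}
\J(D)=N(x)-\E\int_0^{D_T}\big(u(\tau_a,z_a)-f(\tau_a)\big)\,da
-\E\int_0^Tc(s)\big(X^D_s-b(s)\big)^+ds .
\end{equation}
Moreover, for $0\le x'\le x$,
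\begin{equation}\label{eq:Nx}
N(x)-N(x')=\int_{x'}^xu(0,y)\,dy .
\end{equation}
\end{proposition}

\begin{proof}
Both sides of the first formula in \eqref{eq:units} are left-continuous in $s$, so it
holds almost surely for all $s$ at once. It says that $dI^D-dI^0$ is, on $[0,T)$, the
image of Lebesgue measure on $[0,D_T)$ under $a\mapsto S_a$. Use the second formula
with $\phi=(\,\cdot-b(s))^+$ for each $s<T$, and with $\phi=g$ for $s=T$. Tonelli's
theorem then gives $\Phi_x(0)-\Phi_x(D)=\int_0^{D_T}\xi_a\,da$ almost surely, where
\[
\xi_a:=\int_{\tau_a}^{S_a\wedge T}c(s)\one_{\{Z^a_s>b(s)\}}\,ds
+m(S_a)\one_{\{S_a<T\}}+g'(Z^a_T)\one_{\{S_a>T\}}\ge0 .
\]
On $\{a<D_T\}=\{\tau_a<T\}$, the event $\{S_a=T\}$ is null, and Proposition
\ref{prop:rep} together with the strong Markov property gives
$\E[\xi_a\,|\,\F_{\tau_a}]=u(\tau_a,z_a)$. Consequently
\begin{equation}\label{eq:Phi}
N(x)-\E\,\Phi_x(D)=\E\int_0^{D_T}u(\tau_a,z_a)\,da .
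\end{equation}
Since $\int_0^Tf\,dD=\int_0^{D_T}f(\tau_a)\,da$, this is \eqref{eq:identity}.

For \eqref{eq:Nx}, apply \eqref{eq:Phi} to the lump sum $D_s=(x-x')\one_{\{s>0\}}$. It
has $\tau_a=0$, $z_a=x-a$ and $\Phi_x(D)=\Phi_{x'}(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the upper bound.} As $u\ge f$ and $c\ge0$, both terms subtracted in
\eqref{eq:identity} are nonnegative. Policies with $\E D_T=\infty$ have
$\J(D)=-\infty$ by Lemma \ref{lem:bound}. Hence $V(0,x)\le N(x)$.

\smallskip
\textbf{Step 2: $D^\star$ attains the bound.} By \eqref{eq:Dstar} we have
$I^\star=I^{D^\star}$, and $\tau_a$ is the first time at which the continuous process
$x+B+I^\star-b$ exceeds $a$. Therefore
\begin{equation}\label{eq:above}
z_a\ge b(\tau_a),\quad\text{and so}\quad u(\tau_a,z_a)=f(\tau_a),
\qquad\text{for all }a<D^\star_T .
\end{equation}
The bounded policy $D^\star\wedge n$ is admissible, and its units have the same
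$(\tau_a,z_a)$ as those of $D^\star$. By \eqref{eq:identity}, \eqref{eq:above} and
$X^{D^\star\wedge n}\le X^0$,
\[
\J(D^\star\wedge n)\ge N(x)-\E\int_0^Tc(s)\big(X^0_s-b(s)\big)^+ds=\J(0)>-\infty .
\]
Lemma \ref{lem:bound} now bounds $\E[D^\star_T\wedge n]$ uniformly in $n$. Thus
$\E D^\star_T<\infty$, the policy $D^\star$ is admissible, and \eqref{eq:identity}
applies to it. The first subtracted term vanishes by \eqref{eq:above}. The second
vanishes because \eqref{eq:Dstar} gives $X^{D^\star}_s\le b(s)$ for $0<s<T$. Hence
\[
\J(D^\star)=N(x)=V(0,x),
\]
and \eqref{eq:V} follows from \eqref{eq:Nx}.

\smallskip
\textbf{Step 3: the value on the boundary.} Suppose that $b(T)$ exists and is finite,
so that $b$ is bounded. By Lemma \ref{lem:data}(iii), as soon as $x\ge M+\sup b$ the
variable $\Phi_x(0)$ coincides with
\[
L_x:=\int_0^Tc(s)\big(x+B_s-b(s)\big)\,ds+g(b(T))+f(T)\big(x+B_T-b(T)\big).
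\]
Since $I^0\le M$, and since $b$ and $y\mapsto g(y)-f(T)y$ are bounded, we also have
$|\Phi_x(0)-L_x|\le K(1+M)$ with a constant $K$ independent of $x$. By dominated
convergence, $N(x)-\E L_x\to0$ as $x\to\infty$. For $x\ge b(0)$, formula \eqref{eq:V}
and a direct computation give
\begin{align*}
N(x)&=f(0)x+V(0,b(0))-f(0)b(0),\\
\E L_x&=f(0)x+\int_0^Tf'(s)\big(b(s)-\mu s\big)\,ds+g(b(T))+f(T)\big(\mu T-b(T)\big).
\end{align*}
The difference does not depend on $x$, so it is zero. This is \eqref{eq:Vb}.
\end{proof}

\end{document}
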